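# A Cutting Plane Method for Smooth Nonmonotone Variational Inequalities, with Oracle Complexity Linear in the Clique Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method that finds an $\epsilon$-solution of any variational inequality whose feasible set is compact and convex and whose mapping has a Lipschitz Jacobian. No monotonicity is assumed. After scaling, it evaluates the mapping and its Jacobian $O(\epsilon^{-7}(1+\omega))$ times, in any dimension. The clique number $\omega$ is the largest number of points that violate quasimonotonicity pairwise and also violate the dual inequality at the best reference point, all by a margin of order $\epsilon^5$. It is zero under the Minty condition, at most one for quasimonotone mappings, and polynomial in $1/\epsilon$ for mappings that are quasimonotone up to a fixed number of unknown parameters. The linear dependence on $\omega$ is optimal in the worst case. When the feasible set contains a ball, we also bound the remaining work by a polynomial in $1/\epsilon$ and the clique number at a smaller margin.

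**Keywords:** variational inequalities, cutting planes, quasimonotonicity, homotopy methods, oracle complexity

## 1. Introduction. Notation and definitions

Marcotte and Zhu [13], building on [7], showed that a Lipschitz variational inequality on a polytope can be solved by cutting planes whenever its dual problem has a solution. Their aim was the weakest monotonicity assumption that supports such a method, and they held that quasimonotonicity alone yields no valid cut. Some restriction is unavoidable, since general problems require exponentially many evaluations [10]. In this paper we replace the assumption by a number, defined for every problem, and prove that it determines the worst-case cost for smooth mappings at any fixed small accuracy.

Let $X\subset R^n$ be nonempty, compact and convex, and let $\Pi$ be the Euclidean projection onto $X$. For $F:X\to R^n$ we write

$$h(x,y)=\langle F(x),\,y-x\rangle,\qquad g(x)=\max_{y\in X}\,\{-h(x,y)\}.$$

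The *primal variational inequality* asks for a point with $g(x)=0$. An *$\epsilon$-solution* is a point of $X$ with $g(x)\le\epsilon$, where $0<\epsilon\le1$. The *dual variational inequality* asks for $z\in X$ such that $h(x,z)\le0$ for all $x\in X$. Its solution set is denoted by $X_D^*$, and $X_D^*\ne\emptyset$ is called the *Minty condition*. The mapping $F$ is *monotone* if $h(x,y)+h(y,x)\le0$ for all $x,y\in X$, and *quasimonotone* if $\min\{h(x,y),h(y,x)\}\le0$ for all $x,y\in X$. A quasimonotone problem need not satisfy the Minty condition [9].

We assume that $F$ has a Lipschitz Jacobian $F'$, and we scale the problem[^1] so that, for $x,y\in X$,

$$\|x-y\|\le1,\quad \|F(x)\|\le1,\quad \|F'(x)\|\le1,\quad \|F'(x)-F'(y)\|\le\|x-y\|. \tag{1}$$

Then $\|F(y)-F(x)-F'(x)(y-x)\|\le\frac12\|y-x\|^2$, and

$$|h(x,y)-h(x',y')|\le2\|x-x'\|+\|y-y'\|. \tag{2}$$

In particular $g$ is 2-Lipschitz. An *evaluation* returns $F(x)$ and $F'(x)$ at a point of $X$.

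**Definition.** Let $\gamma>0$. A finite set $Q\subset X$ is a *$\gamma$-clique* if $h(x,y)\ge\gamma$ for all distinct $x,y\in Q$. For $z\in X$, let $\omega_\gamma(z)$ be the largest size of a $\gamma$-clique $Q$ such that $h(x,z)\ge\gamma$ for all $x\in Q$. The *clique number* of the problem is

$$\omega_\gamma=\min_{z\in X}\omega_\gamma(z).$$

Any two points of a clique violate quasimonotonicity. In the language of games a clique is a coordination subgame, since each of its points is a strict solution of the problem restricted to the convex hull of the clique. The points of a $\gamma$-clique are at least $\gamma$ apart, so $\omega_\gamma$ is finite.

Under (1) we prove the following.

* An $\epsilon$-solution can be found with $O(\epsilon^{-2}\ln(2/\epsilon)+\epsilon^{-7}\omega_\beta)$ evaluations, where $\beta$ is a constant multiple of $\epsilon^5$. The algorithm knows neither $\omega_\beta$ nor the best point $z$ (Theorem 1).
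* If $X$ contains a ball of radius $r$, a variant needs only $O(\epsilon^{-22}(1+\omega_\gamma)^2)$ projections, linear minimizations and matrix operations, where $\gamma$ is a constant multiple of $r^2\epsilon^{19}$ (Theorem 2).
* For every fixed small $\epsilon$, the worst-case number of evaluations over problems with $\omega_\beta\le q$ is of order exactly $q$. The lower bound holds for randomized algorithms, in dimension $O(\ln q)$ (Theorem 3).

Constants in $O(\cdot)$ are absolute unless we say otherwise, and we have not tried to optimize the exponents. Thus a smooth problem can be hard, in a way that grows with the dimension, only if it contains large coordination subgames.

The proof rests on one observation. Solutions of the regularized problems with mappings $F+\lambda(\,\cdot-c)$ form a clique when they are well separated and lie on a common sphere about $c$. We follow these solutions as $\lambda$ varies. If the path is short, we reach an $\epsilon$-solution. If it is long, most of its points nearly satisfy the dual inequality at $z$, and their average defines a valid cutting plane.

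The strongest general algorithms that we know of are those of Anagnostides et al. [2] and, for resolvent oracles, Soleymani et al. [14]. They have polynomial complexity in $n$ and $\ln(1/\epsilon)$ under the Minty condition or a weak form of it (see also [5]). Without such a condition they may return only a certificate that $X_D^*$ is empty. Our algorithm always returns an $\epsilon$-solution. In exchange it uses the Jacobian, and its cost is polynomial in $1/\epsilon$.

Several ingredients are borrowed. Cuts taken from an auxiliary problem appear in [13], and those taken from one proximal step in [14, 15]. Continuation methods go back to [3, 6], and following their paths is intractable in general [8]. Enumeration over a few nonconvex directions is used for quadratic programs [16] and for games of low rank [1, 11]. We know of no earlier bound on a homotopy path, or on the cost of a variational inequality, in terms of cliques.

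## 2. A cutting plane-continuation algorithm

We first list conditions under which the clique number is small.

**Proposition 1.** *Let $\gamma>0$.*

(i) *If $X_D^*\neq\emptyset$, then $\omega_\gamma=0$.*

(ii) *If $F$ is quasimonotone, then $\omega_\gamma\le1$.*

(iii) *Let $z\in X$ and $Y=\{x\in X:h(x,z)>0\}$. Suppose that there are $K,\alpha>0$ and a mapping $\varphi:Y\to[0,1]^d$, possibly discontinuous, such that*

$$\min\{h(x,y),h(y,x)\}\le K\|\varphi(x)-\varphi(y)\|_\infty^\alpha\qquad\forall x,y\in Y.$$

*Then $\omega_\gamma\le(1+(K/\gamma)^{1/\alpha})^d$.*

(iv) *If $F=M+R$, where $M$ is monotone and $R(X)$ is covered by $N$ sets of diameter at most $\gamma$, then $\omega_\gamma\le N$.*

**Proof:** Parts (i) and (ii) follow from the definitions.

(iii) Put $s=(\gamma/K)^{1/\alpha}$. The images under $\varphi$ of the points of a $\gamma$-clique in $Y$ are at least $s$ apart in the maximum norm. The cube $[0,1]^d$ is covered by $(1+\lfloor1/s\rfloor)^d$ half-open cubes of side $s$, and each contains at most one image.

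(iv) Distinct points $x,y$ of a $\gamma$-clique satisfy

$$2\gamma\le-\langle F(x)-F(y),x-y\rangle\le\|R(x)-R(y)\|.$$

Their images therefore lie in different sets of the cover. □

*Example 1 (hidden parameters).* Let $F(x)=\Phi(x,\varphi(x))$ with $\varphi:X\to[0,1]^d$. Suppose that each $\Phi(\cdot,s)$ is quasimonotone and that $\Phi$ is $K$-Lipschitz in $s$ for the maximum norm. Applying the quasimonotonicity of $\Phi(\cdot,\varphi(x))$ to the pair $x,y$ gives (iii) with $\alpha=1$.

This covers nonlinear perturbations of a monotone mapping with values in an unknown $d$-dimensional subspace. It also covers games that become monotone once $d$ aggregates are frozen. The simplest case, $F(x)=-x$ on $[-\frac12,\frac12]$, is not quasimonotone and has $X_D^*=\emptyset$. □

*Example 2 (sums).* Quasimonotonicity is not preserved by addition. Let

$$F(x)=M(x)+\sum_{i=1}^d a_i(x)\nabla f_i(x),$$

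where $M$ is quasimonotone, $0\le a_i\le1$, and each $f_i:X\to[0,1]$ is quasiconvex with a 1-Lipschitz gradient of norm at most 1. If $t=\langle\nabla f_i(x),y-x\rangle>0$, then $t\le1$ and $f_i(x+t(y-x))\ge f_i(x)+t^2/2$. Quasiconvexity gives $f_i(y)\ge f_i(x)+t^2/2$. Hence (iii) holds with $\varphi=(f_1,\dots,f_d)$, $\alpha=1/2$ and $K=d\sqrt2$. □

We turn to the construction of the algorithm. Set

$$\delta=\frac{\epsilon^2}{1000},\qquad \eta=\frac{\epsilon\delta}{16},\qquad \beta=\frac{\epsilon\delta^2}{16},\qquad b=\frac9\delta .$$

Given a *center* $c\in X$ and $\lambda\in[\epsilon/2,2]$, the *auxiliary problem* asks for $w\in X$ such that

$$\langle F(w)+\lambda(w-c),\,y-w\rangle\ge0\qquad\forall y\in X. \tag{3}$$

Let $\Sigma$ be the set of points that solve (3) for some $\lambda\in[\epsilon/2,2]$. The solutions of (3) are the fixed points of $x\mapsto\Pi(c-F(x)/\lambda)$. For $\lambda=2$ this mapping is a contraction with factor $1/2$, and we denote its fixed point by $w_c$.

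We use the following theorem of Browder [3]. *If $T:[\lambda_0,\lambda_1]\times X\to X$ is continuous, then $\{(\lambda,x):T(\lambda,x)=x\}$ has a connected subset that meets both $\{\lambda_0\}\times X$ and $\{\lambda_1\}\times X$.* Projecting this subset onto $X$, we obtain a connected set $\Sigma_0\subset\Sigma$ that contains $w_c$ and a solution $w_0$ of (3) for $\lambda=\epsilon/2$. By (3) and (1),

$$g(w_0)\le\epsilon/2. \tag{4}$$

We call $v\in X$ a *node* if, for some $\lambda\in[\epsilon/2,2]$,

$$\langle F(v)+\lambda(v-c),\,y-v\rangle\ge-\eta\|y-v\|\qquad\forall y\in X. \tag{5}$$

Its *level* is the integer $\lfloor2\|v-c\|^2/\delta^2\rfloor$. There are at most $3/\delta^2$ levels.

**Proposition 2.** *Nodes that have the same level and are pairwise at least $\delta$ apart form a $\beta$-clique.*

**Proof:** Let $v,v'$ be two of them and put $s=\|v-v'\|\ge\delta$. We have

$$2\langle c-v,\,v'-v\rangle=s^2+\|v-c\|^2-\|v'-c\|^2\ge s^2-\delta^2/2\ge s^2/2 .$$

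Taking $y=v'$ in (5) gives $h(v,v')\ge\lambda s^2/4-\eta s\ge s(\epsilon s/8-\epsilon\delta/16)\ge\beta$. □

The set $\Sigma$ may branch or contain continua, so we cannot simply trace a curve. The next proposition shows that one evaluation locates all of $\Sigma$ in a small ball. Let $E(v)$ be spanned by the eigenvectors of $\frac12(F'(v)+F'(v)^T)$ with eigenvalues less than $-\epsilon/4$, and let $k(v)=\dim E(v)$.

**Proposition 3.** *Let $v\in X$. From $F(v)$ and $F'(v)$, with no further evaluation, one can compute a finite list $L(v)$ of nodes such that every $w\in\Sigma$ with $\|w-v\|\le3\delta$ lies within distance $\delta$ of a member of $L(v)$. The computation consists of at most $2\delta^{-2}b^{k(v)}$ subproblems. Each takes $O(\epsilon^{-2}\ln(2/\epsilon))$ projection steps and contributes at most one member.*

**Proof:** Write $J=F'(v)$ and $k=k(v)$, and let $P$ be the orthogonal projector onto $E(v)$.

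We form two grids. The first consists of the numbers $\lambda=\epsilon/2+j\delta^2\le2$, $j=0,1,\dots$, and has at most $2/\delta^2$ elements. The second consists of the points $p$ of norm at most $3\delta+\delta^2$ in a cubic lattice of mesh $2\delta^2/\sqrt k$ in $E(v)$. If $k=0$ it is $\{0\}$. Every vector of $E(v)$ of norm at most $3\delta$ is within $\delta^2$ of such a point. The lattice cells centered at these points lie in the ball of radius $4\delta$, whose volume is at most $(4\delta\sqrt{2\pi e/k})^k$. Hence there are at most $(2\sqrt{2\pi e}/\delta)^k\le b^k$ of them.

For each pair $(\lambda,p)$ consider the affine mapping

$$G(x)=F(v)+J(x-v)+\lambda(x-c)+P(x-v)-p .$$

It is 4-Lipschitz. Since $\|J\|\le1$, it is strongly monotone with modulus $\epsilon/4$. With $\sigma=\epsilon/64$, the step $x^+=\Pi(x-\sigma G(x))$ is therefore a contraction with factor $(1-\epsilon^2/256)^{1/2}$. The projection inequality gives, for $y\in X$,

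$$\langle G(x^+),y-x^+\rangle\ge-(4+1/\sigma)\|x^+-x\|\,\|y-x^+\| .$$

Starting from $v$, we obtain in $O(\epsilon^{-2}\ln(2/\epsilon))$ steps a point $x\in X$ with

$$\langle G(x),y-x\rangle\ge-\delta^2\|y-x\|\qquad\forall y\in X. \tag{6}$$

We put $x$ in $L(v)$ if

$$\|x-v\|\le4\delta\quad\text{and}\quad\|P(x-v)-p\|\le\eta/2. \tag{7}$$

In that case $\|F(x)+\lambda(x-c)-G(x)\|\le8\delta^2+\eta/2$. As $9\delta^2\le\eta/2$, (6) shows that $x$ is a node.

Now let $w$ solve (3) with parameter $\lambda_w$, and let $\|w-v\|\le3\delta$. Choose grid values with $|\lambda-\lambda_w|\le\delta^2$ and $\|p-P(w-v)\|\le\delta^2$, and let $x$ be the point computed for them. Then

$$\|F(w)+\lambda_w(w-c)-G(w)\|\le\tfrac92\delta^2+2\delta^2 .$$

Adding (3) with $y=x$ to (6) with $y=w$, we get

$$\tfrac\epsilon4\|x-w\|^2\le\langle G(x)-G(w),x-w\rangle\le\tfrac{15}2\delta^2\|x-w\| .$$

Thus $\|x-w\|\le30\delta^2/\epsilon\le\delta$. It follows that $\|x-v\|\le4\delta$ and $\|P(x-v)-p\|\le31\delta^2/\epsilon\le\eta/2$. So (7) holds and $x\in L(v)$. □

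The following procedure explores $\Sigma_0$ within a positive integer budget $W$. Each node receives a weight $m(v)\ge1$. In this section we take $m(v)=1$, but Propositions 4 and 5 hold for any weights.

**SEARCH$(c,W)$**

**Step A** (first node)
Starting from $x=c$, iterate $x^+=\Pi(c-F(x)/2)$ until $\|x^+-x\|\le\eta$. Insert $x^+$ into an initially empty set $V$.

**Step B** (expansion)
Pick a node $v\in V$ that has not been expanded. Go through $L(v)$ and insert each member whose distance from the current set $V$ is at least $\delta$. Repeat Step B.

**Test** (made immediately after the insertion of any node $v$)
Evaluate $F(v)$ and $F'(v)$. If $g(v)\le\epsilon$, halt and return the $\epsilon$-solution $v$. Otherwise, if the total weight of $V$ is at least $W$, halt and return $V$.

**Proposition 4.** *The search is well defined, and it halts after at most $W+O(\ln(2/\epsilon))$ evaluations.*

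**Proof:** Step A takes $O(\ln(2/\epsilon))$ evaluations. Its last iterate satisfies $\langle F(x)+2(x^+-c),y-x^+\rangle\ge0$ for $y\in X$, and $\|F(x^+)-F(x)\|\le\eta$. So $x^+$ is a node. By the contraction property, $\|x^+-w_c\|\le\|x^+-x\|\le\delta$.

At most $W$ nodes are inserted. It remains to show that Step B never runs out of nodes. Suppose that all nodes of $V$ have been expanded and the search has not halted. If $w\in\Sigma_0$ is within $3\delta$ of some $v\in V$, then it is within $\delta$ of a member of $L(v)$, and hence within $2\delta$ of $V$. Therefore

$$\{w\in\Sigma_0:\operatorname{dist}(w,V)\le2\delta\}=\{w\in\Sigma_0:\operatorname{dist}(w,V)<3\delta\}.$$

This set is both closed and open in $\Sigma_0$, and it contains $w_c$. By connectedness it contains $w_0$. In view of (4), some $v\in V$ has $g(v)\le\epsilon/2+4\delta\le\epsilon$. The search would then have halted, a contradiction. □

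A single search already yields an alternative that holds for every problem satisfying (1).

**Corollary 1.** *For every positive integer $q$, one can find either an $\epsilon$-solution or a $\beta$-clique of $q$ points with $O(q\epsilon^{-4})$ evaluations.*

**Proof:** Run the search with unit weights and $W=q\lceil3/\delta^2\rceil$. If it returns $V$, some level contains $q$ nodes, and Proposition 2 applies. □

Large cliques can occur even under the Minty condition. To get past them we turn an unsuccessful search into a cut. If the search returns $V$, define

$$a=\frac1{\sum_{v\in V}m(v)}\sum_{v\in V}m(v)\,\frac{v-c}{\|v-c\|}. \tag{8}$$

We say that a node $v$ is *misleading* for $z\in X$ if $h(v,z)\ge\beta$.

**Proposition 5.** *The vector $a$ is well defined and $\|a\|\le1$. If the nodes of $V$ that are misleading for $z$ carry at most a fraction $\epsilon/10$ of its total weight, then*

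$$\langle a,\,z-c\rangle\ge\epsilon/4. \tag{9}$$

**Proof:** Let $v\in V$, let $\lambda$ be as in (5), and put $\rho=\|v-c\|$. By (5), $\epsilon<g(v)\le\lambda\rho+\eta$. Hence $\lambda\rho\ge0.9\epsilon$ and $\rho\ge0.45\epsilon$. This proves the first assertion.

If $v$ is not misleading, (5) with $y=z$ gives $\lambda\langle v-c,z-v\rangle\ge-\eta-\beta\ge-2\eta$. Consequently

$$\Big\langle\frac{v-c}{\rho},\,z-c\Big\rangle=\rho+\frac{\langle v-c,z-v\rangle}{\rho}\ge0.45\epsilon-\frac{2\eta}{0.9\epsilon}\ge0.4\epsilon .$$

For a misleading node the left-hand side is at least $-1$. The weighted average is thus at least $0.9\cdot0.4\epsilon-0.1\epsilon\ge\epsilon/4$. □

By (9), the half-space $\{y:\langle a,y-c\rangle\ge0\}$ contains the ball of radius $\epsilon/4$ about $z$. The cut is strict in the sense of [13], although $z$ need not solve either variational inequality. We update the center by a projection step, which keeps the bounds independent of $n$.

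**CUTTING PLANE-CONTINUATION ALGORITHM**

**Step 0** (initialization)
Choose $c\in X$. Set $W=1$ and $T=\lfloor16/\epsilon^2\rfloor+1$.

**Step 1** (continuation)
Run SEARCH$(c,W)$. If it returns an $\epsilon$-solution, STOP.

**Step 2** (cutting plane)
Compute $a$ from (8) and replace $c$ by $\Pi(c+\frac\epsilon4a)$.

**Step 3** (budget)
If the current value of $W$ has been used $T$ times, double it. Go to Step 1. □

**Theorem 1.** *Let $X$ be compact and convex, let (1) hold, and let $\beta=\epsilon^5/(16\cdot10^6)$. With unit weights, the algorithm stops with an $\epsilon$-solution after*

$$O\big(\epsilon^{-2}\ln(2/\epsilon)+\epsilon^{-7}\omega_\beta\big)$$

*evaluations.*

**Proof:** Let $\omega=\omega_\beta$ and choose $z$ with $\omega_\beta(z)=\omega$. The nodes of a search are pairwise at least $\delta$ apart. By Proposition 2, the following holds in every search.

$(\ast)$ On each level, the nodes that are misleading for $z$ have total weight at most $\omega$.

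The rest of the proof uses only $(\ast)$. The misleading nodes weigh at most $3\omega/\delta^2$ altogether. Hence (9) holds whenever $W\ge30\omega/(\epsilon\delta^2)$ and the search returns $V$. The new center $c^+$ then satisfies

$$\|c^+-z\|^2\le\|c-z\|^2-\frac\epsilon2\langle a,z-c\rangle+\frac{\epsilon^2}{16}\le\|c-z\|^2-\frac{\epsilon^2}{16}.$$

Since $\|c-z\|\le1$, this cannot happen $T$ times in a row. So the algorithm stops, and all budgets that it uses satisfy

$$W\le\max\{1,\;60\,\omega/(\epsilon\delta^2)\}. \tag{10}$$

The budgets are powers of two, and each is used at most $T$ times. If $\omega=0$, Proposition 4 gives $O(\epsilon^{-2}\ln(2/\epsilon))$ evaluations. If $\omega\ge1$, it gives

$$O\big(\epsilon^{-2}\,[\epsilon^{-5}\omega+\ln(2\omega/\epsilon)\ln(2/\epsilon)]\big)=O(\epsilon^{-7}\omega).\qquad\square$$

## 3. The work between evaluations

Expanding a node $v$ takes one evaluation, but the remaining work is exponential in $k(v)$. We now show that a node with many negative directions has a correspondingly large clique next to it. Giving such a node a large weight lets the clique number pay for the work as well.

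In this section $X$ contains a ball of radius $r>0$, with center $o$. We set

$$m(v)=b^{\max\{k(v)-3,\,0\}},\qquad \theta=b^{-2},\qquad t=\frac{\epsilon\theta}{16}=\frac\beta{81},\qquad \gamma=\frac{\epsilon\,\theta^2t^2r^2}{32}. \tag{11}$$

Thus $\gamma$ is an absolute constant times $r^2\epsilon^{19}$, and $\gamma\le\beta/2$. The weights do not depend on $r$.

**Proposition 6.** *For every $v\in X$ there is a $\gamma$-clique $Q(v)$ with at least $m(v)$ points, all within distance $t$ of $v$.*

**Proof:** Let $k=k(v)$. If $k\le3$, take $Q(v)=\{v\}$. Assume that $k\ge4$, and put $\bar v=v+t(o-v)$ and $\rho=tr$. The ball of radius $\rho$ about $\bar v$ lies in $X$, and its points are within $t$ of $v$. Let $J=F'(\bar v)$. Since $\|J-F'(v)\|\le t\le\epsilon/8$,

$$-\langle Ju,u\rangle\ge\tfrac\epsilon8\|u\|^2\qquad\forall u\in E(v). \tag{12}$$

The vectors of $E(v)$ orthogonal to $F(\bar v)$ form a space of dimension at least $k-1$. Within it, let $U$ be a maximal subspace on which the alternating form $\langle Ju,u'\rangle-\langle Ju',u\rangle$ vanishes. By maximality, $U$ equals its own orthogonal complement for this form. So $\ell=\dim U\ge(k-1)/2$.

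On $U$, the form $[u,u']=-\langle Ju,u'\rangle$ is symmetric, and by (12) it is an inner product. Denote its norm by $|\cdot|$, and put $s=\rho\sqrt{\epsilon/8}$. Then $|u|=s$ implies $\|u\|\le\rho$.

By comparison of volumes, a maximal $\theta$-separated subset of the unit ball of $R^{\ell-1}$ has at least $\theta^{-(\ell-1)}$ points. Lift it to a hemisphere and rescale. This gives at least $b^{2\ell-2}\ge m(v)$ vectors $u\in U$ with $|u|=s$, at mutual $|\cdot|$-distances at least $\theta s$. Let $Q(v)$ consist of the points $\bar v+u$.

Take two such vectors $u,u'$ and put $\Delta=|u-u'|\ge\theta s$. Write $F(\bar v+u)=F(\bar v)+Ju+e$, where $\|e\|\le\rho^2/2$. We have $\langle F(\bar v),u'-u\rangle=0$ and $\langle Ju,u'-u\rangle=[u,u-u']=\Delta^2/2$. Moreover $\rho^2\sqrt{8/\epsilon}=8\rho s/\epsilon\le\theta s/2$. Therefore

$$h(\bar v+u,\bar v+u')\ge\frac{\Delta^2}2-\frac{\rho^2}2\sqrt{\frac8\epsilon}\,\Delta\ge\frac\Delta2\Big(\Delta-\frac{\theta s}2\Big)\ge\frac{\theta^2s^2}4=\gamma.\qquad\square$$

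By an *operation* we mean a projection onto $X$, a linear minimization over $X$, an eigendecomposition of a symmetric matrix of order $n$, or $O(n^2)$ arithmetic steps.[^2]

**Theorem 2.** *Let (1) hold, let $X$ contain a ball of radius $r$, and let the weights and $\gamma$ be given by (11). Then the algorithm stops with an $\epsilon$-solution after $O(\epsilon^{-7}(1+\omega_\gamma))$ evaluations and $O(\epsilon^{-22}(1+\omega_\gamma)^2)$ operations.*

**Proof:** Let $\omega=\omega_\gamma$ and choose $z$ with $\omega_\gamma(z)=\omega$. In any search, consider the nodes of one level that are misleading for $z$. Their sets $Q(v)$ are disjoint, since $2t<\delta$. If $v,v'$ are two such nodes, $x\in Q(v)$ and $x'\in Q(v')$, then Proposition 2 and (2) give

$$h(x,x')\ge\beta-3t\ge\gamma .$$

Likewise $h(x,z)\ge\beta-2t\ge\gamma$ for every point $x$ of these sets. Their union is thus a $\gamma$-clique of the kind counted by $\omega_\gamma(z)$, and $(\ast)$ holds. The proof of Theorem 1 now gives (10) and the bound on evaluations.

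The nodes expanded during a search have total weight less than $W$. As $b^{k(v)}\le b^3m(v)$, they give rise to at most $2\delta^{-2}b^3W=O(\epsilon^{-10}W)$ subproblems. The lattice points of Proposition 3 can be listed coordinate by coordinate, at $O(1)$ operations each. A subproblem takes $O(\epsilon^{-3})$ operations, and its output is compared with at most $W$ nodes. The other steps cost less. A search therefore takes $O(\epsilon^{-10}W(\epsilon^{-3}+W))$ operations. Summing over the powers of two allowed by (10), and multiplying by $T$, completes the proof. □

Combining the two theorems with Proposition 1 gives an approximation scheme for the problems of Examples 1 and 2.

**Corollary 2.** *Let (1) and the hypothesis of Proposition 1(iii) hold, with $d$, $K$ and $\alpha$ fixed. Then an $\epsilon$-solution can be found with $O(\epsilon^{-7-5d/\alpha})$ evaluations, the constant depending only on $d$, $K$ and $\alpha$. If $X$ contains a ball of radius $r$, one can be found with a number of evaluations and operations polynomial in $1/\epsilon$ and $1/r$. Neither algorithm has access to $z$ or $\varphi$.*

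## 4. A lower bound

We finally show that the dependence on the clique number in Theorem 1 cannot be improved. The idea of hiding a solution at the end of a long path is due to Hirsch et al. [10]. A related device appears in [12], and the probabilistic argument is of the kind used in [4]. We need a version that is smooth and whose clique number is proportional to the length of the path.

**Theorem 3.** *There are absolute constants $\epsilon_0,C>0$ with the following property. For every integer $N\ge2$ there are a ball $X$ of dimension $n\le C\ln N$ and a family of mappings satisfying (1) such that:*

(i) *every member has $\omega_\gamma\le CN/\gamma^2$ for all $\gamma\in(0,1]$;*

(ii) *every algorithm, randomized or not, that makes fewer than $N/3$ evaluations fails on some member, with probability at least $1/2$, to return an $\epsilon_0$-solution.*

**Proof:** We work in the ball $X$ of radius $1.01$ about the origin and rescale at the end. Let $\zeta=10^{-3}$, and let $e_0,\dots,e_N$ be unit vectors with

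$$|\langle e_i,e_j\rangle|\le\zeta\qquad(i\ne j). \tag{13}$$

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define a smooth curve in $X$ by $\psi(t)=e_0$ for $t\le0$, $\psi(t)=e_N$ for $t\ge N$, and

$$\psi(t)=\cos\!\big(\tfrac\pi2\chi(t-i)\big)e_i+\sin\!\big(\tfrac\pi2\chi(t-i)\big)e_{i+1},\qquad i\le t\le i+1 .$$

For $0\le i<N$ put $p_i(x)=\langle x,e_i\rangle^2+\langle x,e_{i+1}\rangle^2$, and let

$$\tau=\frac{\sum_i i\,\chi(10p_i-6)}{\sum_i\chi(10p_i-6)},\qquad B=\chi\Big(\sum_i\chi(10p_i-7)\Big),\qquad A=\chi\Big(\sum_i\chi(10p_i-8)\Big).$$

We define

$$R(x)=(1-B)\,e_0+B\,\psi(\tau+6A-3),\qquad F(x)=x-R(x),$$

with $R(x)=e_0$ wherever $B=0$. Note that $R(X)\subset X$.

*Smoothness and cliques.* If $|i-j|\ge2$, then $p_i+p_j\le(1+3\zeta)(1.01)^2<1.2$ on $X$. Near any point, each sum therefore has at most two nonzero terms, with consecutive indices. In particular,

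$$p_i(x)>0.6\ \Longrightarrow\ |\tau(x)-i|\le1 .$$

If all $p_i(x)<0.7$, then $R$ is constant near $x$. Otherwise the denominator of $\tau$ is at least 1. It follows that the first two derivatives of $R$ are bounded on $X$ by absolute constants. A scaling by absolute constants then gives (1).

The range of $R$ lies in $\{(1-s)e_0+s\psi(t):0\le s\le1,\ 0\le t\le N\}$. This set is covered by $O(N/\gamma^2)$ sets of diameter at most $\gamma$. Proposition 1(iv) gives (i).

*Location of the solutions.* Let $g(x)\le1/625$ and put $y=R(x)$. Since $g(x)\ge\langle F(x),x-y\rangle=\|x-y\|^2$, we have $\|x-y\|\le0.04$. Hence $|\sqrt{p_i(x)}-\sqrt{p_i(y)}|\le0.041$ for all $i$. If the expression for $y$ involves neither $e_i$ nor $e_{i+1}$, then $p_i(y)\le4\zeta^2$. We conclude:

$(\ast\ast)$ If $p_i(x)>0.7$, then the expression for $y$ involves $e_i$ or $e_{i+1}$.

We claim that $y$ lies on the curve $\psi$. This is clear if $B$ is 0 or 1. If $0<B<1$, some $p_i(x)$ exceeds $0.7$ and none reaches $0.8$. Then $A=0$, and the argument of $\psi$ is at most $i-2$. By $(\ast\ast)$ we must have $i=0$, and so $y=e_0$. This proves the claim.

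Thus $y=\psi(t)$ with $i\le t\le i+1$ for some $0\le i<N$. Then $\sqrt{p_i(y)}\ge1-\zeta$, whence $p_i(x)>0.9$ and $A=B=1$. It follows that $y=\psi(\tau+3)$ with $\tau+3\ge i+2$. By $(\ast\ast)$ this is possible only if $i=N-1$, in which case $y=e_N$. We have shown that

$$g(x)\le1/625\ \Longrightarrow\ \langle x,e_N\rangle\ge0.96. \tag{14}$$

*Information.* Let $R_k$ be obtained from $R$ by deleting the terms with $i>k$ from all the sums. It depends only on the vectors $e_j$ with $j\le k+3$. If $|\langle x,e_j\rangle|\le1/2$ for all $j>k$, then $R=R_k$ near $x$. These statements do not require (13).

Draw $e_0,\dots,e_N$ independently and uniformly from the unit sphere. Consider an algorithm that evaluates at $x^0,\dots,x^{q-1}$ and returns $x^q$, where $3q<N$. Modify its run by answering at $x^l$ with $R_{3l}$ in place of $R$. In the modified run, $x^l$ depends only on the internal randomness and on $e_0,\dots,e_{3l}$.

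For a fixed $x\in X$ and a uniform unit vector $e$, the probability that $|\langle x,e\rangle|>\zeta$ is at most $2\exp(-c_0n)$, with $c_0>0$ absolute. Take $n$ to be a sufficiently large multiple of $\ln N$. A union bound shows that, with probability at least $1/2$, both (13) holds and

$$|\langle x^l,e_j\rangle|\le1/2\qquad\text{for all } l\le q \text{ and } j>3l .$$

On this event the modified run coincides with the true one, and $g(x^q)>1/625$ by (14). Averaging, we find vectors satisfying (13) for which the algorithm fails with probability at least $1/2$. After scaling, this is (ii). □

For fixed $\epsilon\le\epsilon_0$, Theorems 1 and 3 show that the class of problems satisfying (1) and $\omega_\beta\le q$ has evaluation complexity $\Theta(q)$ as $q\to\infty$, with constants depending on $\epsilon$. This is a statement about the worst case. A particular problem with large cliques, such as one given by a gradient, may still be easy. We do not know whether a polynomial bound in the clique number holds for mappings that are only Lipschitz.

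## Notes

[^1]: Let $X$ have diameter $D>0$, and let $B_0$, $B_1$, $B_2$ bound $\|F\|$, $\|F'\|$ and the Lipschitz constant of $F'$. Put $\kappa=\max\{B_0D,B_1D^2,B_2D^3\}$. The mapping $x\mapsto DF(Dx)/\kappa$ on $X/D$ satisfies (1). This change divides all accuracies and margins by $\kappa$.

[^2]: We use exact real arithmetic and do not analyze rounding errors. For a polytope $X$, projections and linear minimizations are convex quadratic and linear programs. If $X$ has empty interior, one works in its affine hull.

## References

1. N. Alon, T. Lee, A. Shraibman, and S. Vempala, "The approximate rank of a matrix and its algorithmic applications," in Proceedings of the 45th ACM Symposium on Theory of Computing, 2013, pp. 675–684.
2. I. Anagnostides, G. Farina, T. Sandholm, and B.H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.
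3. F.E. Browder, "On continuity of fixed points under deformations of continuous mappings," Summa Brasiliensis Mathematicae, vol. 4, pp. 183–191, 1960.
4. Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," Mathematical Programming, vol. 184, pp. 71–120, 2020.
5. J. Diakonikolas, C. Daskalakis, and M.I. Jordan, "Efficient methods for structured nonconvex-nonconcave min-max optimization," in Proceedings of AISTATS, 2021.
6. B.C. Eaves, "Homotopies for computation of fixed points," Mathematical Programming, vol. 3, pp. 1–22, 1972.
7. J.-L. Goffin, P. Marcotte, and D.L. Zhu, "An analytic center cutting plane method for pseudomonotone variational inequalities," Operations Research Letters, vol. 20, pp. 1–6, 1997.
8. P.W. Goldberg, C.H. Papadimitriou, and R. Savani, "The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions," arXiv:1006.5352, 2010.
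9. N. Hadjisavvas and S. Schaible, "Quasimonotone variational inequalities in Banach spaces," Journal of Optimization Theory and Applications, vol. 90, pp. 95–111, 1996.
10. M.D. Hirsch, C.H. Papadimitriou, and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," Journal of Complexity, vol. 5, pp. 379–416, 1989.
11. R. Kannan and T. Theobald, "Games of fixed rank: A hierarchy of bimatrix games," Economic Theory, vol. 42, pp. 157–173, 2010.
12. P.K. Lin and Y. Sternfeld, "Convex sets with the Lipschitz fixed point property are compact," Proceedings of the American Mathematical Society, vol. 93, pp. 633–639, 1985.
13. P. Marcotte and D.L. Zhu, "A cutting plane method for solving quasimonotone variational inequalities," Computational Optimization and Applications, vol. 20, pp. 317–324, 2001.
14. A. Soleymani, G. Farina, and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions," arXiv:2611.11691, 2026.
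15. M.V. Solodov and B.F. Svaiter, "A hybrid projection-proximal point algorithm," Journal of Convex Analysis, vol. 6, pp. 59–70, 1999.
16. S.A. Vavasis, "Approximation algorithms for indefinite quadratic programming," Mathematical Programming, vol. 57, pp. 279–311, 1992.
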